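# Topological Neural Networks on Skorokhod Space and Quantifier Alternation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The path functionals that neural networks of Skorokhod distances can approximate, uniformly over all paths in a compact state space, are identified. When state features are learned, a bounded functional that ignores time changes is approximable exactly when it is uniformly continuous and its finite-state level sets are separated by first-order sentences with one quantifier alternation. All other functionals reduce to this case. Without learned features, networks on a finite state space recognize all such sentences if and only if the states are affinely independent. On an infinite state space, every extra feature dimension enlarges the class. As an application, normal reflection in a symmetric convex body is shown to be approximable if and only if the body is an orthogonal product of strictly convex bodies.

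## 1. Introduction

A neural network can take a whole path as its input. Kouritzin and Richard [6] introduced topological neural networks, and proposed reading a càdlàg path through its Skorokhod distances to finitely many learned templates. They proved that such networks are dense, over the whole path space, among the functionals that are uniformly continuous for the uniformity generated by the test functions. Ismailov [5] studies approximation on compact subsets of topological spaces. Schmocker and Teichmann [15] treat path functionals in weighted norms. Van Nuland [17] determined the uniform closure of ordinary networks on all of $\mathbb R^k$. Deshmukh, Majumdar and Prabhu [2] showed that paths at small Skorokhod distance satisfy nearly the same temporal formulas. Yang, Chiang and Angluin [18] identified a class of transformers with the star-free languages.

The theorem of [6] describes the approximable functionals in terms of the test functions themselves, so it does not tell us whether a given functional qualifies. We ask: *which properties of a path can be recovered, uniformly, from finitely many Skorokhod distances?*

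Throughout, $K$ is a compact metric space, and $D(K)$ is the set of càdlàg paths $[0,1]\to K$ that are continuous at $1$. The space $D(\mathbb R^m)$ is defined likewise. We write $\|x-y\|$ for the uniform distance. A *time change* is an increasing homeomorphism $\lambda$ of $[0,1]$. We use Skorokhod's original metric and its bounded version:
$$d(x,y)=\inf_\lambda\big(\|\lambda-\mathrm{id}\|\vee\|x\circ\lambda-y\|\big),\qquad \rho=\frac d{1+d}.$$

**Definition 1.1 (Skorokhod Network).** Let $\Phi$ be a family of continuous *feature maps* from $K$ into Euclidean spaces. A *Skorokhod network* over $\Phi$ is a functional
$$x\mapsto f\big(\rho(\phi_1\circ x,y_1),\dots,\rho(\phi_l\circ x,y_l)\big),$$
where $f$ is an ordinary sigmoidal network, $\phi_i\in\Phi$, and the *template* $y_i$ is a path in the target space of $\phi_i$. The uniform closure of these functionals on $D(K)$ is denoted $\mathcal A_\Phi(K)$.

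We write $\mathcal A(K)$ when all feature maps are allowed, and call its members *approximable*. We write $\mathcal A_m(K)$ when $\Phi=C(K;\mathbb R^m)$. When $K\subset\mathbb R^k$ and $\Phi$ contains only the inclusion, we write $\mathcal A_{\rm id}(K)$. This last case is the network of [6]. By Hornik's theorem [4], $f$ may be replaced by any continuous function. Hence $\mathcal A_\Phi(K)$ is the closed unital algebra generated by the functionals $x\mapsto d(\phi\circ x,y)$.

**Definition 1.2 (Level Two).** A language over a finite alphabet $\Sigma$ has *level two* if it is a finite Boolean combination of *monomials*
$$A_0^*a_1A_1^*\cdots a_rA_r^*,\qquad r\ge0,\quad a_i\in\Sigma,\quad A_i\subset\Sigma .$$

This is the second level of the Straubing–Thérien hierarchy. By [9, 10], a language has level two if and only if it is defined by a Boolean combination of $\exists^*\forall^*$ sentences about the order of positions and the letters they carry. Place and Zeitoun [12] proved that it is decidable whether a regular language has level two.

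We show that level two governs approximation on Skorokhod space, even when the state space is a continuum. Section 2 states the results. Section 3 develops the tools, and Section 4 proves the theorems.

### 1.1. Notation List

- $\vee$: maximum.
- $\hat x$: the graph path $t\mapsto(t,x(t))$ in $[0,1]\times K$, which carries the maximum metric.
- *Partition*: times $0=s_0<\dots<s_n=1$, with *cells* $[s_{i-1},s_i)$.
- *Invariant*: $F(x\circ\lambda)=F(x)$ for every path $x$ and time change $\lambda$.
- *Chain*: a nonempty word in which adjacent letters differ.
- $M_h$, $\mathcal I(K)$, $\mathcal I_\Phi$: matching costs and their algebras (Section 3.2).
- $e_P$, $\sim_n$: the cost of a pattern, and pattern equivalence (Section 3.3).

A nonempty word is identified with the step path that runs through its letters on equal cells. If $\Sigma$ is finite, the successive values of a path in $D(\Sigma)$ form a chain, which determines the path up to time change. Invariant functionals on $D(\Sigma)$ are therefore functions of chains.

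## 2. Motivation, Main Results and Examples

A Skorokhod distance is small when *there exists* an alignment under which *all* values are close. The first theorem says that this one alternation accounts exactly for the power of the networks.

**Theorem 2.1.** *Let $F:D(K)\to\mathbb R$ be bounded.*

*(a) If $F$ is invariant, then $F\in\mathcal A(K)$ if and only if both of the following hold.*

- *(C1) $F$ is uniformly continuous for the uniform distance.*
- *(C2) For every finite $\Sigma\subset K$ and all $\alpha<\beta$, some level two language over $\Sigma$ contains every chain with $F\le\alpha$ and no chain with $F\ge\beta$.*

*(b) In general, $F\in\mathcal A(K)$ if and only if $F(x)=G(\hat x)$ for a bounded invariant $G$ on $D([0,1]\times K)$ that satisfies (C1) and (C2).*

**Example.** Let $K=\{a,b,c\}$. The property "there is a visit to $a$ with no later visit to $b$" is the monomial $K^*a\{a,c\}^*$. The property "there is a jump from $a$ to $b$" is $K^*a\,\emptyset^*b\,K^*$. Both indicators are approximable.

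Now consider "the last jump between $a$ and $b$ went from $a$ to $b$". Its indicator is Lipschitz for $d$, but is not approximable. Indeed, with $V=(acbc)^n$, Lemma 3.4 gives a word $U$ such that $VUcabcV\sim_nVUcbacV$. Only the first word has the property, so (C2) fails by Lemma 3.3. $\square$

The next theorem determines how many feature dimensions are needed.

**Theorem 2.2.**

*(a) Let $K\subset\mathbb R^k$ be finite. If $L$ is a set of chains with $1_L\in\mathcal A_{\rm id}(K)$, then $L$ has level two. The converse holds for all $L$ if and only if $K$ is affinely independent.*

*(b) Let $K$ be any compact metric space and $m\ge1$. If $K$ has at most $m+1$ points, then $\mathcal A_m(K)=\mathcal A(K)$. Otherwise $\mathcal A_m(K)\subsetneq\mathcal A_{m+1}(K)$.*

Thus, with one-hot states, the networks of [6] recognize exactly the level two properties of the jump chain. By [12], one can decide whether they recognize a given regular property. For affinely dependent states, Proposition 3.2 gives generators for the invariant part of $\mathcal A_{\rm id}(K)$, but we do not obtain a decision procedure.

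**Remark.** The case of all paths in $\mathbb R^k$ reduces to compact state spaces. A bounded functional on $D(\mathbb R^k)$ is a uniform limit of the networks of [6] if and only if it has a limit as $\|x\|\to\infty$ and restricts to a member of $\mathcal A_{\rm id}(K)$ for each closed ball $K$. This is because $\rho(x,y)\to1$ as $\|x\|\to\infty$, while $d(x,0)=\|x\|$ supplies cutoff functions.

Our main application is the Skorokhod reflection problem [16]. Let $C\subset\mathbb R^k$ be a convex body, that is, a compact convex set with nonempty interior. For a step path $x$ with successive values $p_1,\dots,p_N$, the terminal value of the reflected path is $\Gamma_C(x)=r_N$, where
$$r_0=p_0=0,\qquad r_i=\operatorname{proj}_C(r_{i-1}+p_i-p_{i-1}).$$
A body is *strictly convex* if its boundary contains no segment. In particular, intervals in $\mathbb R$ are strictly convex.

**Theorem 2.3.** *Suppose $C=-C$, and $K\subset\mathbb R^k$ contains $C$ in its interior. The coordinates of $\Gamma_C$ are uniform limits of Skorokhod networks on the step paths in $D(K)$ if and only if $C$ is a product of strictly convex bodies lying in mutually orthogonal subspaces.*

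So reflection in a disc, a rectangle or a right circular cylinder is approximable. Reflection in a regular hexagon or a non-rectangular parallelogram is not, whatever features are used. For an interval, one alternation is already visible in the explicit formula of Kruk, Lehoczky, Ramanan and Shreve [7].

The motivation in [6] was the detection of heavy tails and long range dependence. Heavy tails are commonly read from the largest jumps, and these need no learned features.

**Example.** Let $K\subset\mathbb R^k$ lie in the ball of radius $R$ about $0$. Put $\ell_i=\langle v_i,\cdot\rangle+c_i$ with $|v_i|=1$, where $c_0=-3R$ and $|c_i|\le R$ for $1\le i\le j$. For $h=(\ell_0,\ell_1,-\ell_1,\ell_0,\dots,\ell_0,\ell_j,-\ell_j,\ell_0)$, the matching cost of Section 3.2 is
$$M_h(x)=\inf_{0<t_1<\dots<t_j<1}\ \max_{1\le i\le j}\big[\ell_i(x(t_i-))\vee(-\ell_i(x(t_i)))\big].$$
Hence $-2\inf_hM_h$ is the size of the $j$th largest jump. It belongs to $\mathcal A_{\rm id}(K)$ by Proposition 3.2 and Lemma 3.1(iii). $\square$

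In the other direction, a fixed approximable functional cannot identify the law of a long stationary sample.

**Corollary 2.4.** *Fix $F\in\mathcal A(K)$. Let $(\xi_i)$ be stationary and ergodic, with $(\xi_1,\dots,\xi_j)$ having support $K^j$ for every $j$. Let $x_N$ be the step path $\xi_1\cdots\xi_N$. If $F(x_N)$ converges in probability to a constant, then that constant does not depend on the law of $(\xi_i)$.*

For instance, no single approximable functional consistently estimates the Hurst parameter from the arctangent of fractional Gaussian noise.

## 3. Background on Paths, Words and Convex Bodies

### 3.1. Algebras of Functions

The following criteria are standard.

**Lemma 3.1.** *Let $\mathcal B$ be a uniformly closed unital algebra of bounded real functions on a set. A bounded function $F$ belongs to $\mathcal B$ in each of these cases.*

*(i) For every $\epsilon>0$ there are $g_1,\dots,g_l\in\mathcal B$ and $\eta>0$ such that $\max_i|g_i(x)-g_i(x')|<\eta$ implies $|F(x)-F(x')|\le\epsilon$.*

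*(ii) For all $\alpha<\beta$ there are $g\in\mathcal B$ and $r<r'$ with $g\le r$ on $\{F<\alpha\}$ and $g\ge r'$ on $\{F>\beta\}$.*

*(iii) $F$ is the infimum of a totally bounded subset of $\mathcal B$.*

*Proof.* By the Weierstrass theorem, continuous functions of finitely many members of $\mathcal B$ lie in $\mathcal B$. In case (i), put $g=(g_1,\dots,g_l)$ and
$$f(v)=\inf_{x'}\big(F(x')+2\|F\|\eta^{-1}|v-g(x')|_\infty\big).$$
Then $f$ is Lipschitz and $F-\epsilon\le f\circ g\le F$. Applying (ii) to finitely many pairs of levels gives (i). In case (iii), $F$ is a uniform limit of finite minima. $\square$

### 3.2. Matching Costs

For $h=(h_1,\dots,h_n)\in C(K)^n$, the *matching cost* is
$$M_h(x)=\inf_s\ \max_{i\le n}\ \sup_{t\in[s_{i-1},s_i)}h_i(x(t)),$$
where $s$ runs over partitions with $n$ cells. This is a variant of the Fréchet distance [1]. It is invariant, satisfies (C1), and is $1$-Lipschitz in $h$. Let $\mathcal I(K)$ be the closed unital algebra generated by all matching costs.

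Step templates suffice in Definition 1.1, since they are uniformly dense. If $y$ equals $y_i$ on $[t_{i-1},t_i)$, then putting $s_i=\lambda(t_i)$ gives
$$d(\phi\circ x,y)=\inf_s\ \max_{i\le n}\Big(|s_i-t_i|\vee\sup_{t\in[s_{i-1},s_i)}|\phi(x(t))-y_i|\Big).\tag{1}$$
Also, for a unit vector $v$ and a constant $c$,
$$|q+(R+c)v|-R\longrightarrow\langle v,q\rangle+c\qquad(R\to\infty),\tag{2}$$
uniformly for bounded $q$.

**Proposition 3.2.** *The invariant members of $\mathcal A_\Phi(K)$ form the closed unital algebra $\mathcal I_\Phi$ generated by the $M_h$ with $h_i=|\phi-y_i|$, where $\phi\in\Phi$ and $y_1,\dots,y_n$ are points. This algebra contains $M_h$ whenever $h_i=\langle v_i,\phi\rangle+c_i$ with $\phi\in\Phi$ and $|v_i|=1$. In particular, the invariant members of $\mathcal A(K)$ form $\mathcal I(K)$.*

*Proof.* The second assertion follows from (2). Taking $n=2$ and $c_1$ very negative shows that $\mathcal I_\Phi$ contains the coordinates of $\phi(x(1))$. The third assertion follows from the first two on taking $\phi=(h_1,\dots,h_n)$.

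For the first, let $h_i=|\phi-y_i|$. The functional (1) is $1$-Lipschitz in $(t_i)$, and its infimum over $(t_i)$ is $M_h$. So $\mathcal I_\Phi\subset\mathcal A_\Phi(K)$ by Lemma 3.1(iii).

Conversely, let $\lambda_\eta$ be a time change with $\lambda_\eta(\eta)=1-\eta$. We claim that, for each $x$,
$$\lim_{\eta\downarrow0}d(\phi\circ x\circ\lambda_\eta,y)=\min_{1\le j\le n}\Big(t_{j-1}\vee M_{(h_1,\dots,h_j)}(x)\vee\max_{i>j}h_i(x(1))\Big),\tag{3}$$
where an empty maximum is omitted. Note that $x\circ\lambda_\eta$ is within $o(1)$ of $x(1)$ on $[\eta,1]$.

For the upper bound, fix $j$ and a partition $u$ with $j$ cells. For small $\eta$, use in (1) the times $s_i=\lambda_\eta^{-1}(u_i)<\eta$ for $i<j$, and $s_i=t_i$ for $i\ge j$.

For the lower bound, given $s$, choose $j$ with $s_{j-1}\le\eta<s_j$. The time cost is at least $t_{j-1}-\eta$. Extending the $j$th cell to time $1$ changes its cost by $o(1)$, so the first $j$ cells cost at least $M_{(h_1,\dots,h_j)}(x)-o(1)$. Each later cell costs at least $h_i(x(1))-o(1)$. These errors are uniform in $s$, which proves (3).

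Thus, for a network $\Psi$ with step templates, $\Psi(x\circ\lambda_\eta)$ converges pointwise to some $\Psi^*\in\mathcal I_\Phi$. If $F$ is invariant, then $\|F-\Psi^*\|\le\|F-\Psi\|$. $\square$

### 3.3. Patterns

A *pattern* of length $n$ is a list $P=(H_1,\dots,H_n)$ of nonempty closed subsets of $K$. A path *fits* $P$ if, for some partition, its values on the $i$th cell lie in $H_i$. We put $e_P=M_h$ with $h_i=\operatorname{dist}(\cdot,H_i)$.

Let $\Sigma$ be finite. For $z,z'\in D(\Sigma)$, write $z\sim_nz'$ if they fit the same patterns over $\Sigma$ of length at most $n$. On $D(\Sigma)$, a matching cost takes finitely many values, and $M_h(z)\le\alpha$ exactly when $z$ fits $(\Sigma\cap\{h_i\le\alpha\})_i$. So matching costs of length at most $n$ are constant on $\sim_n$-classes.

The next lemma has a level one analogue in Kufleitner and Lauser [8].

**Lemma 3.3.** *A set of chains has level two if and only if it is a union of $\sim_n$-classes of chains for some $n$. Consequently, for bounded invariant $F$, condition (C2) is equivalent to:*

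- *(C2′) For every finite $\Sigma\subset K$ and $\epsilon>0$, there is an $n$ such that $z\sim_nz'$ implies $|F(z)-F(z')|\le\epsilon$.*

*Proof.* The set of all chains has level two, as its complement is the union of $\emptyset^*$ and the monomials $\Sigma^*a\,\emptyset^*a\,\Sigma^*$. A chain fits $(H_1,\dots,H_n)$ exactly when there exist positions $f_1\le l_1\le f_2\le\dots\le l_n$ such that every position lies in some $[f_i,l_i]$, and every position in $[f_i,l_i]$ carries a letter of $H_i$. This is an $\exists^*\forall^*$ sentence. So unions of classes have level two.

Conversely, let a chain $w$ lie in $Q=A_0^*a_1\cdots a_rA_r^*$. Mark the positions of $a_1,\dots,a_r$ in a factorization of $w$. Whenever two consecutive marks carry the same letter, also mark the position following the first. Consecutive marks now carry different letters.

Let $P$ list, in order, the marked letters as singletons and the alphabets of the nonempty unmarked gaps. Then $w$ fits $P$, which has length at most $4r+1$. If a chain $w'$ fits $P$, the marked cells lie in distinct constancy intervals of $w'$, and every other constancy interval lies inside a gap cell. Hence $w'\in Q$. So the chains in $Q$ form a union of $\sim_{4r+1}$-classes.

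Finally, (C2) for finitely many pairs of levels gives (C2′). Given (C2′) with $\epsilon<\beta-\alpha$, the union of the classes meeting $\{F\le\alpha\}$ satisfies (C2). $\square$

We also need the usual pumping argument for $\exists^*\forall^*$ sentences (see [11]).

**Lemma 3.4.** *Let $V$ be the $n$th power of a word containing every letter of $\Sigma$.*

*(a) If $XVY$ fits a pattern of length at most $n$, then so does $XVZVY$, for every word $Z$.*

*(b) There is a word $U$ such that all words $VXV$ in which $X$ has $U$ as a factor are $\sim_n$-equivalent.*

*Proof.* (a) The partition has at most $n-1$ interior points. So one of the $n$ copies making up $V$ lies in a single cell, whose set must be $\Sigma$. Write $V=V'V''$, where $V'$ ends with that copy, and insert $V''ZV'$ into the cell at that point.

(b) For each pattern $P$ of length at most $n$ that is fitted by some word of the form $VXV$, choose one such word $VX_PV$. Let $U$ be the concatenation of the chosen words. If $X$ has $U$ as a factor, then for each such $P$ we can write $VXV=(VYV)X_P(VY'V)$. This fits $P$ by (a). $\square$

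### 3.4. Convex Bodies

A boundary point $b$ of a convex body is *regular* if it has a unique unit outer normal $\mu$. In that case, unit outer normals at points tending to $b$ converge to $\mu$. A convex body is the intersection of its supporting half-spaces at regular points [14, Theorem 18.8]. A projection $\pi$ onto a closed convex set satisfies
$$|\pi z-\pi z'|^2+|(z-\pi z)-(z'-\pi z')|^2\le|z-z'|^2.\tag{4}$$

**Lemma 3.5.** *Suppose the convex body $C$ is not an orthogonal product of strictly convex bodies. Then there are unit vectors $v,\nu,\mu$ such that the face of $C$ with outer normal $\nu$ contains a segment parallel to $v$, $\mu$ is the outer normal at a regular point, and $\langle\mu,v\rangle\ne0\ne\langle\mu,\nu\rangle$.*

*Proof.* Split $C$ into orthogonal factors that split no further. One factor is not strictly convex, and vectors that work for it also work for $C$. So assume that $C$ does not split and that its boundary contains a segment with direction $v$. Let $E$ be the span of all unit vectors $\nu$ whose face contains a segment parallel to $v$. Then $\{0\}\ne E\subset v^\perp$.

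Suppose the conclusion fails. Let $\mu\notin E^\perp$ be the normal at a regular point $b$. Then $\langle\mu,\nu\rangle\neq0$ for one of these $\nu$, and the same holds for normals at nearby points. So the normals at all regular points near $b$, including $\mu$, are orthogonal to $v$.

Near $b$, the boundary is the graph of a concave function over $\mu^\perp$. This function is locally Lipschitz, and its derivative in direction $v$ vanishes almost everywhere. It is therefore locally constant along $v$, which gives $\mu\in E$.

All normals at regular points thus lie in $E\cup E^\perp$. So $C$ splits along $E\oplus E^\perp$, a contradiction. $\square$

## 4. Approximation Results

### 4.1. The Approximable Functionals

Condition (C2) concerns only finite-state paths, and rounding a path to finitely many states is discontinuous. Paths with nearly equal matching costs can therefore have inequivalent roundings. We overcome this by rounding the two paths alternately until the sets of fitted patterns stabilize. A similar stabilization is used for words in [13, Lemma 3.4].

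**Lemma 4.1.** *Let $\Sigma\subset K$ be finite, with every point of $K$ at distance less than $\delta$ from $\Sigma$, and let $n\ge1$. There are a finite set $\mathcal Q$ of patterns and $\eta>0$ with the following property. If $|e_Q(x)-e_Q(x')|<\eta$ for all $Q\in\mathcal Q$, then there are $z\sim_nz'$ in $D(\Sigma)$ with $\|x-z\|<2\delta$ and $\|x'-z'\|<2\delta$.*

*Proof.* For a pattern $Q$ over $\Sigma$,
$$e_Q(x)=\inf\{\|x-z\|:z\in D(\Sigma)\text{ fits }Q\}.\tag{5}$$
The inequality $\le$ is immediate. For $\ge$, refine a nearly optimal partition until $x$ has small oscillation on each cell, and on each cell choose a nearest letter from the prescribed set.

Let $N$ be the number of patterns over $\Sigma$ of length at most $n$. Let $\mathcal Q$ consist of those of length at most $nN$, and put $\eta=\delta/N$. Set $x_j=x$ for even $j$ and $x_j=x'$ for odd $j$. We construct $z_j\in D(\Sigma)$ with
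$$\|x_j-z_j\|<\delta+j\eta.$$
The path $z_0$ exists by (5) with $Q=(\Sigma)$.

Given $z_j$, let $S_j$ be the set of patterns of length at most $n$ that it fits. Choose a witnessing partition for each, and take the common refinement. On each refined cell, intersect the prescribed sets. This gives $Q\in\mathcal Q$ such that $z_j$ fits $Q$, and every path fitting $Q$ fits all of $S_j$. Now
$$e_Q(x_{j+1})<e_Q(x_j)+\eta<\delta+(j+1)\eta.$$
So (5) provides $z_{j+1}$ with $S_{j+1}\supset S_j$.

The sets $S_0\subset\dots\subset S_N$ are nonempty and have at most $N$ elements. Hence $S_j=S_{j+1}$ for some $j<N$. Take $z_j$ and $z_{j+1}$, in the appropriate order. $\square$

*Proof of Theorem 2.1(a).* By Proposition 3.2 and Lemma 3.3, we must show that $F\in\mathcal I(K)$ exactly when (C1) and (C2′) hold. These conditions hold for matching costs, and they pass to the closed algebra that the costs generate.

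Conversely, fix $\epsilon>0$. By (C1), choose $\delta$ so that $\|x-z\|<2\delta$ implies $|F(x)-F(z)|\le\epsilon$. Choose $\Sigma$ as in Lemma 4.1, then $n$ from (C2′), and then $\mathcal Q$ and $\eta$. If $|e_Q(x)-e_Q(x')|<\eta$ for all $Q\in\mathcal Q$, the lemma gives $|F(x)-F(x')|\le3\epsilon$. Apply Lemma 3.1(i). $\square$

To recover dependence on time, we shrink the features until the time penalty in (1) acts as a constraint.

**Lemma 4.2.** *For $h\in C([0,1]\times K)^n$, the functional $x\mapsto M_h(\hat x)$ belongs to $\mathcal A(K)$. It belongs to $\mathcal A_m(K)$ if $K$ has at most $m+1$ points.*

*Proof.* Fix $\alpha<\beta$ and put $\epsilon=(\beta-\alpha)/3$. Choose an integer $N$, with $\eta=1/N$, such that $|h_i(t,p)-h_i(t',p)|\le\epsilon$ whenever $|t-t'|\le2\eta$. For $i\le n$ and $u\in\{0,\eta,\dots,1-\eta\}$, put
$$H_{iu}=\{p:h_i(u,p)\le\alpha+\epsilon\},\qquad J_{iu}=\{p:h_i(u,p)\ge\alpha+2\epsilon\}.$$
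There is a feature map under which each pair $H_{iu},J_{iu}$ is strictly separated by a hyperplane. In general, take the functions $h_i(u,\cdot)$ as coordinates. If $K$ has at most $m+1$ points, send them to affinely independent points of $\mathbb R^m$.

By (2), the hyperplanes can be replaced by spheres of one large radius. After rescaling, we have a feature map $\phi$, points $y_{iu}$ and numbers $0<r<r'\le\eta$ with
$$|\phi-y_{iu}|\le r\ \text{ on }H_{iu},\qquad|\phi-y_{iu}|\ge r'\ \text{ on }J_{iu}.$$

Consider partitions with at most $n+N$ cells, the $j$th cell carrying a label $(i_j,u_j)$. Require that $j\mapsto i_j$ be nondecreasing onto $\{1,\dots,n\}$, and that the $j$th cell lie in $[u_j,u_j+\eta]$. Each such labelled partition defines a template $y$ with values $y_{i_ju_j}$. Let $g(x)$ be the infimum of $d(\phi\circ x,y)$ over these templates. By (1) and Lemma 3.1(iii), $g\in\mathcal A_{\{\phi\}}(K)$.

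If $M_h(\hat x)<\alpha$, refining a witnessing partition by the grid shows that $g(x)\le r$.

If $g(x)<r'$, then (1) gives a partition on whose $j$th cell $x(t)\notin J_{i_ju_j}$ and $|t-u_j|\le2\eta$. On that cell, $h_{i_j}(t,x(t))<\beta$. Merging cells with equal $i_j$ gives $M_h(\hat x)\le\beta$. Lemma 3.1(ii) now applies. $\square$

*Proof of Theorem 2.1(b).* Let $\mathcal B$ be the algebra of functionals $x\mapsto G(\hat x)$ with $G\in\mathcal I([0,1]\times K)$. By part (a), it suffices to show that $\mathcal B=\mathcal A(K)$. Lemma 4.2 gives $\mathcal B\subset\mathcal A(K)$.

The algebra $\mathcal B$ is closed. Indeed, if $|G_{j+1}-G_j|\le2^{-j}$ on graph paths, we can truncate these differences at $\pm2^{-j}$ and sum them. Moreover, the functional (1) equals $M_h(\hat x)$ for
$$h_i(t,p)=|\phi(p)-y_i|\vee\operatorname{dist}(t,[t_{i-1},t_i]).$$
So $\mathcal B$ contains the generators of $\mathcal A(K)$. $\square$

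### 4.2. The Feature Dimension

**Proposition 4.3.** *Let $\Sigma$ be finite with at least three letters. There is a pattern $P^*$ with the following property. If $(\phi(p))_{p\in\Sigma}$ is affinely dependent for every $\phi\in\Phi$, then the indicator of fitting $P^*$ does not belong to $\mathcal A_\Phi(\Sigma)$.*

*Proof.* **Step 1.** For each $\phi\in\Phi$ there is a set $H\subsetneq\Sigma$, with at least two letters, such that
$$\text{every closed ball containing }\phi(H)\text{ contains }\phi(e)\text{ for some }e\notin H.\tag{6}$$
This is essentially Dudley's theorem [3]. If $\phi(p)=\phi(e)$ with $p\ne e$, take $H=\Sigma\setminus\{e\}$.

Otherwise choose $\kappa\ne0$ with $\sum\kappa_p=0$, $\sum\kappa_p\phi(p)=0$ and $\sum\kappa_p|\phi(p)|^2\ge0$. Then $\sum\kappa_p|\phi(p)-y|^2\ge0$ for every centre $y$, so $H=\{p:\kappa_p>0\}$ satisfies (6). Balls of radius zero show that $H$ is not a singleton.

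**Step 2.** Fix distinct letters $a,b,c$. Let $H_1,\dots,H_l$ list all proper subsets of $\Sigma$ with at least two letters, and put $H_0=\Sigma$. Writing letters for singletons, set
$$P^*=(\Sigma,\ a,b,c,\ H_1,\ a,b,c,\ H_2,\ \dots,\ H_l,\ a,b,c,\ \Sigma).$$
Choose $o_i\in H_i\setminus\{b\}$, and let $w_i=o_ip_1o_ip_2\cdots p_ro_i$, where $p_1,\dots,p_r$ are the other letters of $H_i$. For $n\ge3$, put
$$V=w_0^n,\qquad Z=abc\;w_1^n\;abc\;w_2^n\cdots w_l^n\;abc.$$
Call the $l+1$ displayed factors $abc$ *markers*. A *spoiled copy* of $Z$ is obtained by inserting $e\,o_i$, with $e\notin H_i$, after one copy of one $w_i$. Let $\mathcal X$ be the set of words $VZ_1VZ_2\cdots Z_qV$, with $q\ge0$, in which every $Z_j$ is a spoiled copy.

No word in $\mathcal X$ fits $P^*$. Suppose one did. Outside the markers, each $b$ has the same letter, different from $b$, on both sides. So in each triple of cells $a,b,c$, the middle cell is the $b$ of a marker. Between the $i$th and $(i+1)$st middle cells, every letter outside the first and last constant runs belongs to $H_i$. Since $H_i\ne\Sigma$ and $n\ge3$, no copy of $V$ lies there.

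The $l+1$ markers used are therefore all the markers of a single $Z_j$. Its inserted letter $e\notin H_i$ lies between the $i$th and $(i+1)$st markers, with $o_i\ne e$ on both sides. This is a contradiction.

**Step 3.** Choose $X\in\mathcal X$ fitting as many patterns of length at most $n$ as possible. The word $X'=XZV$ fits $P^*$. Let $P$ be a pattern of length at most $n$ whose sets are preimages of closed balls under one $\phi\in\Phi$. If $X$ fits $P$, then so does $X'$, by Lemma 3.4(a).

Suppose that $X'$ fits $P$, and let $H_i$ satisfy (6) for $\phi$. One of the $n$ copies of $w_i$ in $Z$ lies in a single cell. The set of that cell contains $H_i$, and hence some $e\notin H_i$. So $XZ'V$ fits $P$ for some spoiled copy $Z'$. This word belongs to $\mathcal X$. By Lemma 3.4(a), it fits every pattern of length at most $n$ that $X$ fits. By maximality, $X$ fits $P$.

Thus all generators of $\mathcal I_\Phi$ of length at most $n$ agree at $X$ and $X'$, while only $X'$ fits $P^*$. Since $n$ is arbitrary, the indicator is at distance at least $1/2$ from $\mathcal I_\Phi$. Apply Proposition 3.2. $\square$

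*Proof of Theorem 2.2.* (a) Necessity of level two follows from (C2). Suppose $K$ is affinely independent. Given a pattern $(H_i)$, choose affine functions $h_i$ with unit gradient that are negative on $H_i$ and positive on $K\setminus H_i$. By Proposition 3.2, $M_h\in\mathcal A_{\rm id}(K)$. It takes finitely many values and is negative exactly on the paths that fit the pattern. So the indicator of the pattern lies in $\mathcal A_{\rm id}(K)$, and Lemma 3.3 gives all level two sets.

If $K$ is affinely dependent, it has at least three points, and Proposition 4.3 applies.

(b) The first assertion follows from Lemma 4.2 and the proof of Theorem 2.1(b). For the second, choose $\Sigma\subset K$ with $m+2$ points, and a continuous $\phi:K\to\mathbb R^{m+1}$ sending them to affinely independent points. The construction in (a) gives a member of $\mathcal A_{m+1}(K)$ that restricts to the indicator of $P^*$ on $D(\Sigma)$. By Proposition 4.3, it is not in $\mathcal A_m(K)$. $\square$

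### 4.3. Reflected Paths

Let $T_p$ be the projection onto $p-C$. For a word $w=p_1\cdots p_N$, put $T_w=T_{p_N}\circ\dots\circ T_{p_1}$. For a step path $x$, write $T_x$ for the map of its word of successive values. Induction gives
$$\Gamma_C(x)=x(1)-T_x(0).$$
Since $x(1)$ is approximable, we study $T_x(0)$. Projections are idempotent, so repeating a letter has no effect.

*Proof of Theorem 2.3, sufficiency.* Projection onto an orthogonal product acts on each factor separately. So we may assume that $C$ is strictly convex. All iterates lie in the compact set $B=\{0\}\cup(K-C)$.

Fix $\epsilon>0$. By strict convexity and compactness, there is $\gamma\in(0,\epsilon/4]$ such that
$$\langle\nu,b-b'\rangle\ge2\gamma\tag{7}$$
whenever $b,b'\in p-C$, $|b-b'|\ge\epsilon/2$, and $\nu$ is a unit outer normal of $p-C$ at $b$. We derive two estimates for $z,\zeta\in B$ and $p,q\in K$.

First,
$$\operatorname{dist}(\zeta,p-C)\le2\gamma\quad\Longrightarrow\quad|T_pz-\zeta|\le|z-\zeta|\vee\epsilon.\tag{8}$$
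Indeed, if $|T_pz-\zeta|>\epsilon$, then $|T_pz-T_p\zeta|\ge\epsilon/2$. So (7) and $|T_p\zeta-\zeta|\le2\gamma$ give $\langle z-T_pz,T_pz-\zeta\rangle\ge0$, which implies (8).

Second, there is $\eta\in(0,\gamma]$ such that, if $\operatorname{dist}(\zeta,q-C)>\gamma$ and $|p-q|\le\eta$, then
$$|T_pz-T_q\zeta|^2\le(|z-\zeta|^2-\gamma^2)\vee\epsilon^2.\tag{9}$$
To see this, put $D=T_qz-T_q\zeta$. Either $|D|<\epsilon/2$, or (7) at the point $T_q\zeta$ gives
$$|z-\zeta|^2\ge|D|^2+2\langle z-T_qz,D\rangle-2\langle\zeta-T_q\zeta,D\rangle\ge|D|^2+4\gamma^2.$$
Since $|T_pz-T_qz|\le2|p-q|$ and $B$ is bounded, (9) follows for small $\eta$.

Now let $x$ be a step path. Start from $\zeta_0=0$ and read the values of $x$ in order. When the current value $p$ satisfies $\operatorname{dist}(\zeta_{j-1},p-C)>\gamma$, record $q_j=p$ and $\zeta_j=T_p\zeta_{j-1}$. Let $J$ be the number of records, and put
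$$H_j=\{p\in K:\operatorname{dist}(\zeta_j,p-C)\le\gamma\}.$$
Since $q_j\in H_j$, the path $x$ fits
$$(H_0,\{q_1\},H_1,\dots,\{q_J\},H_J),$$
where $H_0$ is omitted if the first value is recorded. Fix an integer $N\ge\operatorname{diam}(B)^2/\gamma^2$. If $J>N$, replace all entries before $\{q_{J-N+1}\}$ by the single entry $K$. The resulting pattern $P_x$ has length at most $2N+1$.

Let $x'$ be a step path with $e_{P_x}(x')<\eta$. Follow its iterates $z'$ along a witnessing partition, reapplying the current projection at the start of each cell. While in the cells of $\{q_j\}$ and $H_j$, track the quantity $|z'-\zeta_j|^2\vee\epsilon^2$. On entering the cell of $\{q_j\}$, it decreases by at least $\gamma^2$ or becomes $\epsilon^2$, by (9). At every other step in these cells it does not increase, by (8).

If $J\le N$, we start with $z'=\zeta_0$. If $J>N$, we pass through $N$ cells $\{q_j\}$. In both cases $|T_{x'}(0)-\zeta_J|\le\epsilon$. This also applies to $x'=x$, so
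$$e_{P_x}(x')<\eta\quad\Longrightarrow\quad|T_{x'}(0)-T_x(0)|\le2\epsilon.$$

The nonempty closed subsets of $K$ form a compact space in the Hausdorff metric. Hence the functionals $e_P$ of length at most $2N+1$ have a finite $\eta/3$-net. If every member of this net differs by less than $\eta/3$ at $x$ and $x'$, then $e_{P_x}(x')<\eta$, because $e_{P_x}(x)=0$. Lemma 3.1(i), applied on the set of step paths, completes the proof. $\square$

*Proof of Theorem 2.3, necessity.* Suppose $C$ is not such a product. Take $v,\nu,\mu$ from Lemma 3.5. Let $q$ be the midpoint of the segment, and let $b$ be the regular point with normal $\mu$. By symmetry, we may assume $\langle\mu,\nu\rangle>0$.

Since $b$ is regular, $b-2\theta\nu$ is interior to $C$ for all small $\theta>0$. Fix such a $\theta$ for which $K$ contains the closed $\theta$-neighbourhood of $C$. Then choose $\sigma\in(0,\theta)$ so that $q\pm\sigma v$ lie on the segment, and
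$$b-(2\theta-\tau)\nu\pm\sigma v\in C\qquad(0\le\tau\le\sigma).$$

For $\tau>0$, put $\Delta=\operatorname{proj}_C(b+\tau\nu)-(b+\tau\nu)$. Then $0<|\Delta|\le\tau$, and $-\Delta/|\Delta|\to\mu$ as $\tau\downarrow0$. Since $\langle\mu,v\rangle\neq0$, we can fix $\tau\le\sigma$ and the sign of $v$ so that $|\Delta|^2<2\sigma\langle\Delta,v\rangle$. Equivalently, $|\Delta-\sigma v|<\sigma$.

Let $\Sigma\subset K$ consist of the letters
$$\mathsf d=-q-\theta\nu,\qquad\mathsf r=-b+(\theta-\tau)\nu,\qquad\mathsf u=-\mathsf d,\qquad\mathsf l=-\mathsf r.$$
Put $c=-\theta\nu$. For $|s|\le\sigma$ and $|t|\le\theta$, our choices give
$$T_{\mathsf d}(sv+t\nu)=sv+c,\qquad T_{\mathsf u}(sv+t\nu)=sv-c,$$
$$T_{\mathsf r}(sv+c)=sv+c,\qquad T_{\mathsf l}(sv-c)=sv-c,\qquad T_{\mathsf r}(-c)=\Delta-c.$$
Let $V=(\mathsf{uldr})^n$. Then $T_V(\sigma v-c)=\sigma v+c$ and $T_{\mathsf{ur}}(c)=\Delta-c$. Since $T_V$ is nonexpansive,
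$$|T_{\mathsf{ur}V}(c)-c|\ge\sigma-|\Delta-\sigma v|>0\qquad\text{for all }n.\tag{10}$$

Let $\bar w$ be the word obtained from $w$ by negating every letter, so that $T_{\bar w}(z)=-T_w(-z)$. Note that $\mathsf{ul}\bar V=V\mathsf{ul}$ and $\bar V\mathsf{dr}=\mathsf{dr}V$. With $U$ from Lemma 3.4(b), the three words
$$X=VU\bar UV,\qquad \mathsf{ul}\,\bar X\,\mathsf{dr}=V\,\mathsf{ul}\,\bar UU\,\mathsf{dr}\,V,\qquad X\,\mathsf{ur}\,V$$
are $\sim_n$-equivalent. Put $z_n=T_X(0)$. The word $\bar X$ begins with $\mathsf d$, and $T_{\mathsf{uld}}(0)=T_{\mathsf d}(0)$. So the second word sends $0$ to $T_{\mathsf{dr}}(-z_n)$.

If $\Gamma_C$ were a uniform limit of networks, then (C2′) on $D(\Sigma)$ would give
$$z_n-T_{\mathsf{dr}}(-z_n)\to0,\qquad z_n-T_{\mathsf{ur}V}(z_n)\to0.\tag{11}$$

The map $z\mapsto T_{\mathsf{dr}}(-z)$ fixes $c$. If it also fixes $z$, then both projections preserve the distance between the two orbits. By (4) they preserve the difference vector, so $z-c=-(z-c)$. Thus $c$ is the only fixed point.

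Since $(z_n)$ is bounded, the first limit in (11) gives $z_n\to c$. By nonexpansiveness, the second then gives $T_{\mathsf{ur}V}(c)\to c$. This contradicts (10). $\square$

### 4.4. Stationary Samples

*Proof of Corollary 2.4.* Write $F(x)=G(\hat x)$ as in Theorem 2.1(b), and fix $\epsilon>0$. Choose $\delta$ so that $G$ changes by at most $\epsilon$ between paths at uniform distance at most $\delta$. Take a finite $\delta$-net $\Sigma\subset K$ and an integer $M>2/\delta$. Choose $n$ from (C2′) for $G$, $\epsilon$ and the alphabet $\{1/M,\dots,1\}\times\Sigma$. Let $V,U$ be as in Lemma 3.4 for $\Sigma$ and $n$.

Round each $\xi_i$ to a nearest point of $\Sigma$, breaking ties by a fixed rule. The rounded sequence is stationary and ergodic, and every word has positive probability. By ergodicity, the probability that its first $N$ letters begin and end with $V$ has positive upper limit. Also, with probability tending to one, each of $8M$ nearly equal parts of the sample contains $UVVU$.

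On both events, cut the sample in the middle of an occurrence of $UVVU$ within $1/(4M)$ of each time $j/M$, for $0<j<M$. For large $N$, this writes the rounded sample as $(VX_1V)\cdots(VX_MV)$, where every $X_j$ has $U$ as a factor. Attaching the time label $j/M$ to the $j$th block gives a path within $\delta$ of $\hat x_N$.

A partition of a concatenation induces a pattern of no greater length on each block. So, by Lemma 3.4(b), all labelled paths of this form are $\sim_n$-equivalent. There is therefore a number $\theta_\epsilon$, independent of the law of $(\xi_i)$, such that
$$\limsup_N\ \mathbb P\big(|F(x_N)-\theta_\epsilon|\le2\epsilon\big)>0.$$
Any constant limit in probability lies within $2\epsilon$ of $\theta_\epsilon$. Any two such limits thus differ by at most $4\epsilon$, and $\epsilon$ is arbitrary. $\square$
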